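# What Is the Price of Collaboration? The Exact Trade-off for Bounded Pairwise Costs with Misbehaving Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of agents that minimize a sum of private costs and bounded pairwise costs while an unknown set of agents, of any size, sends arbitrary messages. The weight of a link bounds its cost. Let $W$ be the total weight of the links between regular agents, and $b$ that of the links between regular and misbehaving agents. We prove that the regular agents can be guaranteed to come asymptotically within $\alpha W+\beta b$ of their own global optimum, on every network, if and only if $\sqrt\alpha+\sqrt\beta\ge1$. For convex Lipschitz costs, a deterministic subgradient dynamics attains this curve. For arbitrary costs on finite action sets, the curve is attained in expectation, with possibly exponential messages and a common random seed revealed after communication.

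We also give a deterministic protocol that converges, but is inefficient and does not detect termination. Every regular agent settles on a description of the network data that is correct about itself, and these descriptions differ across links of total weight at most $7b$. This gives an optimization error of at most $22b$ on finite action sets. If the Unique Games Conjecture holds and $\mathrm{NP}\ne\mathrm{RP}$, no polynomial-time protocol has such a constant-factor agreement guarantee.

## I. Introduction

An agent that coordinates with a neighbor gives up some private benefit in exchange for a joint one. If the neighbor misbehaves, the sacrifice is wasted. Worse, the neighbor can feed inconsistent information to different parts of the network and set the remaining agents against each other.

Ballotta, Como, Shamma, and Schenato [1] proposed to measure this damage by an optimization cost and to limit it through *competition*. For average consensus with stochastic misbehavior, they tuned the parameter of the Friedkin-Johnsen (FJ) dynamics [2]. They found a *competition-collaboration trade-off*: mistrust reduces the error caused by deception, but introduces an error of its own. They left open the treatment of general optimization problems, of intelligent adversaries, and of the associated zero-sum game.

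Their work raises a basic question. Is the trade-off a feature of one linear update, or does it constrain every protocol? In the latter case, what is its exact form?

### A. Related Literature

Filtering and clipping methods obtain resilient consensus and optimization from graph robustness or spectral conditions, together with a bound on the number of faults [3]–[6]. A protocol that always finds the nominal optimum is known to be manipulable [4]. For convex consensus problems, total-variation penalties bound the influence of each faulty link [7], [8].

In distributed computing, exact agreement requires both a small fraction of faults and high connectivity [9]–[11]. Almost-everywhere agreement gives up some regular agents in order to work on sparse networks [12]. Suitable constant-degree networks tolerate a constant fraction of faults [13], even efficiently [14], and there are protocols that need no prior knowledge of the topology [15].

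The closest benchmark to ours is that of Christiano [16]. In his reputation systems, every set of honest users performs almost as well as if it had excluded the others. That result concerns repeated interactions with payoff feedback, and it assumes broadcast.

### B. Novel Contribution

We answer the question for networks with bounded pairwise costs. Our main results assume no connectivity condition, no bound on the number of misbehaving agents, and no signatures.

Firstly, we determine the trade-off over all protocols. For every $\lambda\in[0,1]$, the optimization error can be asymptotically bounded by

$$
\underbrace{\lambda^2W}_{\text{competition}}+\underbrace{(1-\lambda)^2b}_{\text{deception}},
$$

and neither coefficient can be reduced without increasing the other (Theorem 1). The curve is the same for convex Lipschitz costs and for arbitrary costs on finite action sets. The second case uses a common seed and possibly exponential messages. In particular, at $\lambda=0$, misbehaving agents can destroy no more than the weight of their own links, even when the optimal solution is globally sensitive to every input.

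Secondly, we remove the seed at the price of a constant factor and of termination. This follows from a graceful form of Byzantine agreement that holds on every weighted graph: at steady state, the links on which regular agents disagree weigh at most $7b$ (Theorem 2).

Thirdly, we show that constant-factor agreement is impossible in polynomial time under the complexity assumptions above. A logarithmic factor is possible on known connected graphs, given a seed independent of the misbehaving set.

### C. Organization of the Article

Section II presents the model. Section III derives the trade-off and the protocols that attain it. Section IV treats deterministic agreement, and Section V the role of the network. Sections VI and VII compare the results with earlier work and list open questions. The longer proofs are in the Appendix.

## II. Setup and Problem Formulation

The agents $\mathcal V=\{1,\dots,N\}$ communicate in synchronous rounds over an undirected graph with link weights $w_{ij}>0$. For disjoint sets $A,B$, we write $w(A,B)$ for the total weight of the links between them. We write $\mathcal E(A)$ for the set of links inside $A$.

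Agent $i$ chooses an action $x_i\in\mathcal X_i$ and has a private cost $f_i(x_i)$. Each link has a cost $c_{ij}(x_i,x_j)\in[0,w_{ij}]$. The cost of a set $A\subseteq\mathcal V$ is

$$
J_A(x)=\sum_{i\in A}f_i(x_i)+\sum_{ij\in\mathcal E(A)}c_{ij}(x_i,x_j). \tag{1}
$$

**Assumption 1 (Costs).** The instance belongs to one of two classes.

- *Convex:* each $\mathcal X_i$ is a compact convex subset of a Euclidean space, and all costs are convex and Lipschitz.
- *Finite:* each $\mathcal X_i$ is finite, and the costs are otherwise arbitrary.

An agent knows $N$, the action sets, its own label and private cost, and the endpoints, weights, and costs of its links. It need not know the rest of the graph.

The convex class contains the quadratic potential of the FJ dynamics with symmetric weights and bounded states. The finite class contains channel assignment, coordination games, and inference in pairwise graphical models.

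### A. Misbehaving Agents

**Assumption 2 (Misbehavior model).** An arbitrary unknown set $\mathcal M\subsetneq\mathcal V$ misbehaves. Its members know all data and past messages, may collude, and may send different messages to different neighbors. The regular agents $\mathcal R=\mathcal V\setminus\mathcal M$ follow the protocol. A receiver knows which neighbor sent each message.

Unless stated otherwise, a *common seed* is a random variable revealed to all agents after the last round and independent of everything before it.

### B. Performance Metric

The *error* of a protocol with output $x$ is

$$
e_{\mathcal R}=\mathbb E[J_{\mathcal R}(x)]-\min_yJ_{\mathcal R}(y).
$$

The benchmark is what the regular agents would achieve if they knew $\mathcal M$, cut their links to it, and solved their problem centrally. We set

$$
W=\sum_{ij\in\mathcal E(\mathcal R)}w_{ij},\qquad b=w(\mathcal R,\mathcal M),
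$$

and call the links counted by $b$ *exposed*.

A pair $(\alpha,\beta)\in[0,\infty)^2$ is *achievable* for a class if there are protocols with horizons $K=1,2,\dots$ such that, for every instance in the class and every $\mathcal M$,

$$
\limsup_{K\to\infty}\ \sup_{\text{attacks}}\ e_{\mathcal R}\le\alpha W+\beta b.
$$

Full competition, in which every agent minimizes only its private cost, achieves $(1,0)$.

## III. Resilient Network Optimization

### A. The Competition-Collaboration Trade-off

**Theorem 1 (Exact trade-off).** *For either class in Assumption 1, a pair $(\alpha,\beta)$ is achievable if and only if*

$$
\sqrt\alpha+\sqrt\beta\ge1. \tag{2}
$$

*Sufficiency holds with deterministic protocols in the convex class, and with a common seed in the finite class. Necessity holds for all randomized protocols, even on any fixed and known bipartite graph with at least one link.*

We begin with the obstruction.

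**Proposition 1 (Fundamental limit).** *Fix a weighted graph, a partition $\mathcal V=S\cup T$ with $\omega=w(S,T)>0$, and $\pi\in(0,1)$. In either class there are costs and an attack by $\mathcal M=T$ such that, for every protocol,*

$$
(1-\pi)e_0+\pi e_1\ge\pi(1-\pi)\omega. \tag{3}
$$

*Here $e_0$ is the error when $\mathcal M=\emptyset$, and $e_1$ is the error under the attack.*

*Proof.* Take the action sets to be $[0,1]$ or $\{0,1\}$. Let $c_{ij}=w_{ij}|x_i-x_j|$ on the links between $S$ and $T$, and $c_{ij}=0$ elsewhere. Let $\omega_i$ be the weight of the crossing links at $i$. Set $f_i=(1-\pi)\omega_ix_i$ on $S$ and $f_j=\omega_j(1-x_j)$ on $T$.

In the attack, the agents in $T$ simply execute the protocol. Thus $\xi=\mathbb E\sum_{i\in S}\omega_ix_i$ has the same value in both scenarios, and $e_1=(1-\pi)\xi$. Since $|x_i-x_j|+1-x_j\ge1-x_i$,

$$
J_{\mathcal V}(x)\ge(1-\pi)\omega+\pi\sum_{i\in S}\omega_i(1-x_i).
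$$

The all-ones vector costs $(1-\pi)\omega$, so $e_0\ge\pi(\omega-\xi)$. This gives (3). ∎

*Proof of Theorem 1.* Let $S,T$ be the sides of a bipartite graph. The two scenarios of Proposition 1 have $(W,b)=(\omega,0)$ and $(W,b)=(0,\omega)$. Hence an achievable pair satisfies $(1-\pi)\alpha+\pi\beta\ge\pi(1-\pi)$ for every $\pi\in(0,1)$. If (2) fails, choose $\sqrt\alpha<\pi<1-\sqrt\beta$. Then

$$
(1-\pi)\alpha+\pi\beta<(1-\pi)\pi^2+\pi(1-\pi)^2=\pi(1-\pi),
$$

a contradiction. Conversely, if (2) holds, apply Proposition 2 or 3 below with $\lambda=\min\{1,\sqrt\alpha\}$. ∎

In words, the curve is already forced by adversaries that merely act like regular agents. The substance of the theorem is that inconsistent and adaptive lies cannot move it.

### B. Convex Costs

Fix a bounded subgradient selection $g_i$ for each $f_i$. For each link, fix a bounded joint subgradient selection $(g_{ij},g_{ji})$ for $c_{ij}$, shared by its endpoints.

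In round $k$, each agent sends its state to its neighbors. An invalid received state is replaced by a fixed admissible one. Using its own state and the received states, agent $i$ computes

$$
t_{ij}=\operatorname{proj}_{[0,1]}\Big(1-2\lambda+\frac{c_{ij}(x_i,x_j)}{w_{ij}}\Big),\qquad
x_i(k+1)=\operatorname{proj}_{\mathcal X_i}\Big(x_i(k)-\eta_i\Big[g_i+\sum_jt_{ij}g_{ij}\Big]\Big). \tag{4}
$$

The initial state is arbitrary, and the output is the average of $x_i(1),\dots,x_i(K)$. Let $d_i>0$ bound the diameter of $\mathcal X_i$, and let $L_i>0$ bound $\|g_i\|+\sum_j\|g_{ij}\|$.

**Proposition 2 (Convex costs).** *In the convex class, the dynamics (4) with $\lambda\in[0,1]$ and $\eta_i=d_i/(L_i\sqrt K)$ satisfies, under every attack,*

$$
e_{\mathcal R}\le\lambda^2W+(1-\lambda)^2b+\frac1{\sqrt K}\sum_{i\in\mathcal R}d_iL_i.
$$

*Proof.* See Appendix B. ∎

**Remark 1 (Constant *vs.* state-dependent gains).** The FJ approach discounts the links by a constant factor. With a constant gain $t\in[0,1]$ in (4), the same proof gives $(\alpha,\beta)=(1-t,t)$, which is the chord between the ends of the optimal curve. The state-dependent gain squares both coefficients. It is larger when the link cost is high, because a deceiver then has little room to raise that cost further.

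### C. Arbitrary Costs

Without convexity, local information about neighboring actions does not suffice to find an optimum. We let each agent hold a distribution over joint plans.

Fix a public nonempty set of plans $Y\subseteq\prod_i\mathcal X_i$. The full product gives the benchmark of Theorem 1. For strictly positive distributions $p,q$ on $Y$, define

$$
P_{p,q}(y)=\Big(\sum_{z\in Y}\max\Big\{\frac{p(z)}{p(y)},\frac{q(z)}{q(y)}\Big\}\Big)^{-1}.
$$

This is the probability that two agents both draw $y$ under the correlated sampling rule of [20]. Rounding distributions over labels with shared randomness follows [19].

The next lemma is the main step. It splits the reward for each plan between the two ends of a link, while limiting what either end has at stake.

**Lemma 1 (Splitting a link).** *Let $\lambda\in[0,1]$, $\alpha=\lambda^2$, and $\beta=(1-\lambda)^2$. Given $u:Y\to[0,1]$ and strictly positive distributions $p,q$, set*

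$$
U=\sum_yu(y)P_{p,q}(y),\qquad v(y)=\max\{0,\ u(y)-U-\alpha+2\beta\}.
$$

*There are $h,h':Y\to[0,3]$ such that*

$$
h+h'=v,\qquad\langle p,h\rangle\le\beta,\qquad\langle q,h'\rangle\le\beta.
$$

*Proof.* See Appendix C. ∎

Finding $h,h'$ is a linear program, and we fix a deterministic rule to select a solution. Each agent starts with the uniform distribution $p_i^1$. In round $k$ it does the following.

1. It sends $p_i^k$ to its neighbors. A received message that is not a strictly positive distribution is replaced by the uniform one.
2. On each link $ij$ with $i<j$, both ends apply Lemma 1 with $u(y)=1-c_{ij}(y_i,y_j)/w_{ij}$. They take $p$ from $i$ and $q$ from $j$, each using its own distribution and the one it received. Agent $i$ sets $h_{ij}^k=h$, and agent $j$ sets $h_{ji}^k=h'$.
3. It performs the exponential-weights update

$$
\ell_i^k(y)=f_i(y_i)-\sum_jw_{ij}h_{ij}^k(y),\qquad p_i^{k+1}(y)\propto p_i^k(y)e^{-\eta_i\ell_i^k(y)}. \tag{5}
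$$

After round $K$, the common seed supplies a uniform index $k\in\{1,\dots,K\}$ and independent unit exponential variables $(\zeta_y)_{y\in Y}$. Agent $i$ selects the plan that minimizes $\zeta_y/p_i^k(y)$ and plays its $i$th coordinate.

Let $G_i>0$ bound $\max f_i-\min f_i+3\sum_jw_{ij}$.

**Proposition 3 (Arbitrary costs).** *In the finite class, this protocol with $\eta_i=G_i^{-1}\sqrt{8\ln|Y|/K}$ satisfies, under every attack,*

$$
\mathbb E[J_{\mathcal R}(x)]\le\min_{y\in Y}J_{\mathcal R}(y)+\lambda^2W+(1-\lambda)^2b+\sqrt{\frac{\ln|Y|}{2K}}\sum_{i\in\mathcal R}G_i.
$$

*Proof.* See Appendix D. ∎

**Remark 2 (Complexity).** The horizon depends on $Y$ only through $\ln|Y|$, but each message has $|Y|$ entries. For the full product this is exponential in $N$. If all agents have the same action set and the benchmark is the best common action, $Y$ can consist of the constant plans. The protocol then uses polynomially many arithmetic operations per round.

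### D. Performance *vs.* Misbehavior

Consider the following zero-sum game. A designer selects a protocol. An opponent then selects an instance, a distribution of $\mathcal M$, and an attack, subject to $\mathbb E[W]\le\bar W$ and $\mathbb E[b]\le\bar b$, where $\bar W,\bar b>0$. The designer pays the expected error in the limit of long horizons.

**Corollary 1 (Optimal competition).** *In either class, with a common seed in the finite one, the least payment that the designer can guarantee is*

$$
\frac{\bar W\bar b}{\bar W+\bar b},\qquad\text{attained at}\qquad\lambda^*=\frac{\bar b}{\bar W+\bar b}.
$$

*Proof.* For the upper bound, minimize $\lambda^2\bar W+(1-\lambda)^2\bar b$. For the lower bound, apply Proposition 1 to a bipartite graph of total weight $\bar W+\bar b$, and attack with probability $\pi=\lambda^*$. ∎

In words, the optimal competition is the exposed share of the link weight.

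**Remark 3 (Heterogeneous competition).** The proofs treat each link separately. A link may therefore use its own parameter $\lambda_{ij}$, known to both ends. It contributes $\lambda_{ij}^2w_{ij}$ to the bound if both ends are regular, and $(1-\lambda_{ij})^2w_{ij}$ if it is exposed.

## IV. Resilient Agreement Without Randomness

The seed in Section III-C is itself an object on which all agents agree. We now dispense with it.

### A. Graceful Agreement

Let $z_i$ denote the data of agent $i$, consisting of an arbitrary private input and the description of its links. A *record* is a pair $(S,(\hat z_j)_{j\in S})$ with $S\subseteq\mathcal V$. It is *correct for $i$* if $i\in S$ and $\hat z_i=z_i$. When the regular agents hold records $r_i$, their *disagreement* is

$$
D=\sum_{ij\in\mathcal E(\mathcal R)}w_{ij}\,\mathbf 1[r_i\ne r_j].
$$

Correctness alone is obtained by listening to nobody, and $D=0$ alone by holding a fixed record. The difficulty is to keep $D$ small while every agent stays correct about itself.

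**Theorem 2 (Graceful agreement).** *There is a deterministic protocol with the following properties on every weighted graph, for every $\mathcal M$, and under every attack.*

1. *The number of times a regular agent changes its record is bounded by a function of $N$.*
2. *The final record of each regular agent is correct for that agent.*
3. *The final records satisfy $D\le7b$.*

*The protocol runs indefinitely, and the agents need not know when their records are final.*

The protocol uses *audits*. In an audit on a set $S$, the members flood their submissions inside $S$ and raise an alarm if they see a forgery. Eventually, each connected component of $S\cap\mathcal R$ either rejects or holds a common list that is truthful about that component. As in stabilizing consensus [21], outputs may be revised before they settle.

Agent $i$ starts with the record $(\{i\},z_i)$. A *sweep* consists of the following stages.

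1. Each agent computes $\mu_i$, the weight of its links to neighbors whose announced record differs from its own. It declares itself *free*. We write $\mu(A)=\sum_{i\in A}\mu_i$.
2. For each nonempty $S\subseteq\mathcal V$, in a fixed order, the members of $S$ audit their data, their values $\mu_i$, and whether they are free. An agent *accepts* if it obtains a list in which all members of $S$ are free and

$$
w(A,\mathcal V\setminus S)\le w(A,S\setminus A)+\tfrac15\mu(A)\qquad\text{for all }A\subseteq S. \tag{6}
$$

   The inequality for $A$ is evaluated with the numbers that the list attributes to the members of $A$. An accepting agent takes $S$ and the listed data as its record, and ceases to be free. Other agents keep their state.

Condition (6) resembles the tests used to trim expanders [22]. Here it protects each part of $S$ against the rest. A regular component pays for its new boundary with its exposed links and with one fifth of its existing disagreement.

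*Sketch of proof.* We show that one sweep turns disagreement $D$ into

$$
D'\le\tfrac7{10}D+\tfrac{21}{10}b. \tag{7}
$$

The fixed point of this bound is $7b$, and finitely many sweeps suffice because $D$ takes finitely many values. The implementation and the full proof are in Appendix E. ∎

**Corollary 2 (Deterministic optimization).** *In the finite class, there is a deterministic protocol whose regular actions are eventually constant under every attack, with final error $e_{\mathcal R}\le22b$.*

*Proof.* Take the private input to be $f_i$. Each agent builds the instance described by its record, keeping only links that both ends describe identically. It selects a minimizer by a fixed rule and plays its own coordinate.

Group the regular agents into classes with equal final records, and let $y$ minimize $J_{\mathcal R}$. The instance built by a class $A$ has the true private costs on $A$ and the true links inside $A$. Every retained link leaving $A$ also has its true cost. Replacing the coordinates in $A$ by those of $y$ cannot improve the selected minimizer, so

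$$
J_A(x)\le J_A(y)+w(A,\mathcal V\setminus A).
$$

The boundary weights of the classes sum to $2D+b$. Links between classes cost at most $D$ under $x$ and at least $0$ under $y$. Hence $e_{\mathcal R}\le3D+b\le22b$. ∎

### B. Agreement *vs.* Computation

The protocol of Theorem 2 is far from efficient. Under standard conjectures, this cannot be repaired while keeping a constant factor.

**Proposition 4 (Polynomial time).** *Suppose that the weighted graph is known, and that a common seed is available from the start and is independent of $\mathcal M$.*

1. *On connected graphs, a polynomial-time protocol returns records that are correct for their regular holders, with $\mathbb E[D]=O(\log N)\,b$.*
2. *Assume the Unique Games Conjecture and $\mathrm{NP}\ne\mathrm{RP}$. For no constant $C$ does a polynomial-time protocol return such records with $\mathbb E[D]\le Cb$ on all weighted graphs.*

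*Proof.* See Appendix F. The first part is a direct application of Räcke's decomposition [23]. ∎

Without misbehavior, flooding solves the agreement task in polynomial time. The hardness is therefore due to the misbehaving agents.

## V. The Role of the Communication Network

Consider protocols whose nominal error vanishes on every instance. Proposition 1 holds on every graph, and $\pi$ can be arbitrarily small. So, for every $\mathcal M$, the worst-case limiting error of such a protocol over all costs is at least $w(\mathcal R,\mathcal M)$. The choice $\lambda=0$ attains this value.

With one worst-case misbehaving agent, the value is the largest weighted degree. For a fixed total weight, it is minimized when all weighted degrees are equal. This is an exact counterpart, in our metric, of the benefit of degree balance observed numerically in [1].

Connectivity matters when link disagreement is converted into the consensus error of [1].

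**Corollary 3 (Average consensus).** *Let the weights be $1$, and suppose that $w(A,\mathcal V\setminus A)\ge\varphi|A|$ whenever $|A|\le N/2$, for some $\varphi>0$. Let the inputs be observations $\theta_i\in[0,1]$, with regular average $\bar\theta_{\mathcal R}$. Under the protocol of Theorem 2, the mean $x_i$ of the observations in the final record of agent $i$ satisfies*

$$
\sum_{i\in\mathcal R}(x_i-\bar\theta_{\mathcal R})^2\le\frac{23b}{\varphi}+\frac{|\mathcal M|}2 .
$$

*Proof.* Reported observations outside $[0,1]$ are treated as malformed. Let $n$ be the total size of the classes with at most $N/2$ members. Then $\varphi n\le2D+b\le15b$, and these agents contribute at most $n$.

There is at most one other class $A$, and it has $N-|A|=n+|\mathcal M|<N/2$. Put $s=\sum_{i\in A}\theta_i$. Both its output and $\bar\theta_{\mathcal R}$ lie in $[s/N,(s+N-|A|)/N]$. Thus $A$ contributes at most $(N-|A|)^2/N\le(n+|\mathcal M|)/2$. ∎

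On bounded-degree expanders, the total consensus error is therefore $O(|\mathcal M|)$, and it is zero in the nominal case.

## VI. Comparison with Existing Literature

The analysis in [1] optimizes one linear dynamics for a quadratic task under a stochastic model of misbehavior. Theorem 1 optimizes over all protocols against arbitrary attacks. Its metric is the optimality gap of (1), so our $\lambda$ plays the role of the parameter in [1] without being numerically comparable to it.

The endpoint $\lambda=0$ of Proposition 2 is the ordinary subgradient method. It rests on the bounded-influence principle of [7], [8], and we claim little novelty for it. To our knowledge, the exact curve (2), the gain in (4), and the extension to arbitrary pairwise costs through Lemma 1 are new.

Guarantees for almost-everywhere agreement [12]–[15] hold below a fault threshold, and losing only $O(|\mathcal M|)$ agents on suitable expanders is due to Upfal [13]. Theorem 2 gives one inequality for every weighted graph and every misbehaving set. It does not subsume those results, because it provides neither termination nor efficiency. Since it charges faults by link weight, it also does not recover the sharp thresholds for exact agreement [9], [10].

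## VII. Conclusion and Future Work

For bounded pairwise costs, the competition-collaboration trade-off constrains every protocol, and its exact worst-case form is $\sqrt\alpha+\sqrt\beta=1$. Given a common seed and unrestricted messages, nonconvexity does not move this curve. Without randomness, both disagreement and optimization error can be kept proportional to the exposed weight at steady state.

Three questions remain open. We do not know the best constant in Theorem 2. We do not know whether a deterministic protocol can guarantee $D=O(b)$ by a fixed deadline. Finally, a fixed non-bipartite graph may admit pairs below the curve (2).

## Appendix

### A. Useful Lemmas

The first two facts hold for every sequence, and hence also for sequences chosen adaptively.

**Lemma A.1** (Online gradient descent [17]). *Let $\mathcal X$ be compact and convex with diameter at most $d$, and let $\|a_k\|\le L$. If $x_1\in\mathcal X$ and $x_{k+1}=\operatorname{proj}_{\mathcal X}(x_k-\eta a_k)$ with $\eta=d/(L\sqrt K)$, then $\sum_{k=1}^K\langle a_k,x_k-y\rangle\le dL\sqrt K$ for all $y\in\mathcal X$.*

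**Lemma A.2** (Exponential weights [18, Thm. 2.2]). *Let $\ell^1,\dots,\ell^K:Y\to\mathbb R$ take values in an interval of length $G$. Exponential weights with a uniform start and rate $G^{-1}\sqrt{8\ln|Y|/K}$ satisfies, for all $y\in Y$,*

$$
\sum_{k=1}^K\big(\langle p^k,\ell^k\rangle-\ell^k(y)\big)\le G\sqrt{K\ln|Y|/2}.
$$

**Lemma A.3** (Correlated sampling [20, Thm. II.1 and its proof]). *Let $(\zeta_y)$ be independent unit exponentials, and let $p,q$ be strictly positive distributions. The minimizer of $\zeta_y/p(y)$ has law $p$. The minimizers for $p$ and for $q$ both equal $y$ with probability $P_{p,q}(y)$.*

### B. Proof of Proposition 2

For $c\in[0,1]$ and $t=\operatorname{proj}_{[0,1]}(1-2\lambda+c)$, we claim that

$$
(1-t)c\le\lambda^2,\qquad t(1-c)\le(1-\lambda)^2. \tag{8}
$$

If the projection is inactive, the left-hand sides are $(2\lambda-c)c$ and $(1-2\lambda+c)(1-c)$. Each falls short of its bound by $(c-\lambda)^2$. If $t=0$, then $c\le2\lambda-1\le\lambda^2$. If $t=1$, then $1-c\le1-2\lambda\le(1-\lambda)^2$. This proves (8).

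Let $y$ minimize $J_{\mathcal R}$, and fix a round. On a link inside $\mathcal R$, both ends use the same gain and the same joint subgradient. By convexity, $c_{ij}(y)\ge0$, and (8),

$$
\begin{aligned}
t_{ij}\big(\langle g_{ij},x_i-y_i\rangle+\langle g_{ji},x_j-y_j\rangle\big)
&\ge t_{ij}\big(c_{ij}(x)-c_{ij}(y)\big)\\
&\ge c_{ij}(x)-c_{ij}(y)-\lambda^2w_{ij}.
\end{aligned}
$$

On an exposed link, let $\hat x_j$ be the state that the regular end $i$ uses for $j$. By convexity in the first argument, $c_{ij}\le w_{ij}$, and (8),

$$
t_{ij}\langle g_{ij},x_i-y_i\rangle\ge t_{ij}\big(c_{ij}(x_i,\hat x_j)-w_{ij}\big)\ge-(1-\lambda)^2w_{ij}.
$$

Also, $\langle g_i,x_i-y_i\rangle\ge f_i(x_i)-f_i(y_i)$. Write $a_i(k)$ for the bracket in (4). Adding these inequalities gives

$$
J_{\mathcal R}(x(k))-J_{\mathcal R}(y)\le\lambda^2W+(1-\lambda)^2b+\sum_{i\in\mathcal R}\langle a_i(k),x_i(k)-y_i\rangle.
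$$

Average over $k$, apply Lemma A.1 to each regular agent, and use the convexity of $J_{\mathcal R}$. ∎

### C. Proof of Lemma 1

We seek $h$ with $0\le h\le v$ and set $h'=v-h$. Both then lie in $[0,3]$, since $v\le1+2\beta$. By the minimax theorem,

$$
\min_{0\le h\le v}\max\{\langle p,h\rangle,\langle q,v-h\rangle\}
=\max_{s\in[0,1]}\sum_yv(y)\min\{sp(y),(1-s)q(y)\}.
$$

It suffices to bound the last sum by $\beta$. It vanishes for $s\in\{0,1\}$. Fix $s\in(0,1)$ and put

$$
m_y=\min\{sp(y),(1-s)q(y)\},\quad m=\sum_ym_y,\quad\sigma=\sum_yu(y)m_y,\quad\Phi=\sum_yv(y)m_y.
$$

Then $\sigma\le m\le1/2$. For all $y,z$,

$$
\max\Big\{\frac{p(z)}{p(y)},\frac{q(z)}{q(y)}\Big\}\le\frac{\max\{sp(z),(1-s)q(z)\}}{m_y}.
$$

The numerators on the right sum over $z$ to $1-m$. Hence $P_{p,q}(y)\ge m_y/(1-m)$, and

$$
\sigma\le U(1-m). \tag{9}
$$

Let $\gamma=1-\lambda$, $\delta=2\beta-\alpha-U$, and $m_0=U/(1+U)$. Then $v=\max\{0,u+\delta\}$ and $1+\delta=\gamma^2+2\gamma-U$. Consequently,

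$$
\beta-m_0(1+\delta)=\frac{(\gamma-U)^2}{1+U}\ge0. \tag{10}
$$

**Case $\delta\le0$.** Here $v\le\max\{0,1+\delta\}\,u$. By (9), $\sigma\le U(1-\sigma)$, so $\sigma\le m_0$. Thus $\Phi\le\max\{0,1+\delta\}\,m_0\le\beta$ by (10).

**Case $\delta>0$.** Here $\Phi=\sigma+\delta m$. If $m\le m_0$, then $\Phi\le(1+\delta)m_0\le\beta$. Otherwise $m\in[m_0,1/2]$, and (9) gives

$$
\Phi\le U(1-m)+\delta m.
$$

The right-hand side is affine in $m$. It equals $m_0(1+\delta)\le\beta$ at $m=m_0$, and $\beta-\alpha/2\le\beta$ at $m=1/2$. Hence $\Phi\le\beta$. ∎

### D. Proof of Proposition 3

Condition on all messages, which are independent of the seed. Let $C_k$ be the expectation of $J_{\mathcal R}(x)$ given that the seed selects round $k$. For a link inside $\mathcal R$, let $U_{ij}^k$ be the value of $U$ computed by both ends in that round.

If both ends draw the same plan $y$, the link costs $w_{ij}(1-u(y))$. Otherwise it costs at most $w_{ij}$. Viewing $f_i$ as a function on $Y$, Lemma A.3 yields

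$$
C_k\le\sum_{i\in\mathcal R}\langle p_i^k,f_i\rangle+\sum_{ij\in\mathcal E(\mathcal R)}w_{ij}(1-U_{ij}^k). \tag{11}
$$

Fix $y\in Y$. Whatever a regular agent $i$ receives, Lemma 1 gives $\langle p_i^k,h_{ij}^k\rangle\le\beta$. By (5),

$$
\langle p_i^k,\ell_i^k\rangle-\ell_i^k(y)\ge\langle p_i^k,f_i\rangle-f_i(y_i)+\sum_jw_{ij}\big(h_{ij}^k(y)-\beta\big).
$$

Sum over $i\in\mathcal R$. An exposed link contributes at least $-\beta w_{ij}$. The two ends of a link inside $\mathcal R$ compute the same splitting, so that link contributes

$$
w_{ij}(v(y)-2\beta)\ge w_{ij}(1-U_{ij}^k)-c_{ij}(y)-\alpha w_{ij}.
$$

Together with (11), this gives

$$
C_k-J_{\mathcal R}(y)\le\alpha W+\beta b+\sum_{i\in\mathcal R}\big(\langle p_i^k,\ell_i^k\rangle-\ell_i^k(y)\big).
$$

The losses of agent $i$ lie in an interval of length $G_i$. Average over $k$ and apply Lemma A.2. ∎

### E. Proof of Theorem 2

#### 1) Part one: audits

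Suppose that each regular member of $S$ has a submission that changes at most $B$ times, where $B$ is known. Each member keeps a table of triples $(j,t,a)$ with $j\in S$ and $t\in\{0,\dots,B\}$. When its submission takes the value $a$ after $t$ changes, agent $i$ *issues* the triple $(i,t,a)$ and inserts it in its table.

In every round, each member sends its table to its neighbors in $S$ and merges the tables it receives from them. Malformed entries are ignored. It raises a permanent alarm if any of the following occurs:

- it sees two different triples with the same $(j,t)$;
- it sees a triple in its own name that it has not issued;
- a neighbor in $S$ reports an alarm for this audit.

An alarmed agent reports the alarm in every round and outputs $\bot$. Any other agent outputs the highest-numbered value for each member of $S$, or $\bot$ if some member is missing from its table.

**Lemma E.1.** *The output of a regular member changes at most $N(B+1)+1$ times. On each connected component $A$ of the graph induced by $S\cap\mathcal R$, the final outputs are equal. If they are not $\bot$, they contain the final submission of every member of $A$. If $S\subseteq\mathcal R$ is connected, they are not $\bot$.*

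*Proof.* Before an alarm, a table only grows and has at most $N(B+1)$ entries. This bounds the number of changes.

An alarm at one member of $A$ reaches all of $A$. If no member of $A$ ever raises one, their tables stabilize, and the final tables of neighbors contain each other. The common final table contains exactly the issued triples of each $i\in A$, because otherwise $i$ would raise an alarm.

If $S\subseteq\mathcal R$ is connected, only issued triples circulate. No alarm is raised, and every triple reaches every member. ∎

#### 2) Part two: composition

All stages of all sweeps run simultaneously, with separate messages. The state of an agent after a stage consists of its record, its value $\mu_i$, and whether it is free. In every round, this state is recomputed from the current state after the preceding stage and the current output of the stage's own communication. The agent outputs the record of the last stage.

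Let $B_0=0$ and $B_{s+1}=(N+1)(B_s+1)$. We show by induction that a regular state after stage $s$ changes at most $B_s$ times.

If stage $s+1$ is an audit, it uses $B=B_s$. By Lemma E.1, the new state changes at most $B_s+N(B_s+1)+1=B_{s+1}$ times.

If stage $s+1$ computes $\mu_i$, agents announce their stage-$s$ records in every round. Each stores the latest record announced by each neighbor, but lets this stored value take a new value at most $B_s+1$ times. A neighbor that has announced nothing counts as disagreeing. The cap never blocks a regular neighbor, and the new state changes at most $B_s+(N-1)(B_s+1)\le B_{s+1}$ times.

Thus all regular states stabilize, which proves the first claim. From now on we consider final values only. By Lemma E.1, every accepted record is correct for its holder. So is the initial record, which proves the second claim.

#### 3) Part three: one sweep

Let $D$ and $D'$ be the disagreements before and after a sweep. A disagreeing link inside $\mathcal R$ is counted twice in $\mu(\mathcal R)$, and an exposed link at most once. Hence

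$$
\mu(\mathcal R)\le2D+b. \tag{12}
$$

Acceptance depends only on the output of the audit. Therefore a component $A$ of $S\cap\mathcal R$ accepts as a whole or not at all. Call it a *block* if it accepts. Blocks are disjoint, because their members are truthfully listed as free. Let $Z$ be their union, and let $F=\mathcal R\setminus Z$.

For a block $A$, inequality (6) holds with the true numbers. Every link from $A$ to $S\setminus A$ ends in $\mathcal M$, because $A$ is a component of $S\cap\mathcal R$. Thus

$$
w(A,\mathcal R\setminus A)\le w(A,\mathcal V\setminus S)\le w(A,\mathcal M)+\tfrac15\mu(A).
$$

Summing over blocks,

$$
\sum_{A}w(A,\mathcal R\setminus A)\le w(Z,\mathcal M)+\tfrac15\mu(Z). \tag{13}
$$

Define $\psi(S)=w(S,\mathcal V\setminus S)-\mu(S)/5$ for $S\subseteq\mathcal R$. We claim that $\psi(F)\ge0$. Otherwise, take an inclusion-minimal $S\subseteq F$ with $\psi(S)<0$. It is nonempty. It is also connected, since $\psi$ is additive over components. For every nonempty $A\subseteq S$, minimality gives

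$$
0>\psi(S)-\psi(S\setminus A)=w(A,\mathcal V\setminus S)-w(A,S\setminus A)-\tfrac15\mu(A).
$$

So $S$ satisfies (6). Its members are regular and are free throughout the sweep. By Lemma E.1 they accept at the stage of $S$, which contradicts $S\subseteq F$.

The claim and (13) imply

$$
\tfrac15\mu(F)\le w(F,\mathcal M)+w(F,Z)\le b+\tfrac15\mu(Z),
$$

that is,

$$
\mu(F)-\mu(Z)\le5b. \tag{14}
$$

After the sweep, no link inside a block disagrees. The agents in $F$ keep their records, so the disagreeing links inside $F$ weigh at most $\mu(F)/2$. All other links inside $\mathcal R$ are counted in (13). By (12) and (14),

$$
\begin{aligned}
D'&\le b+\tfrac15\mu(Z)+\tfrac12\mu(F)\\
&=b+\tfrac7{20}\mu(\mathcal R)+\tfrac3{20}\big(\mu(F)-\mu(Z)\big)\\
&\le\tfrac7{10}D+\tfrac{21}{10}b,
\end{aligned}
$$

which is (7).

#### 4) Part four: number of sweeps

By (7), $D\le7b$ implies $D'\le7b$, and $D>7b$ implies $D'<D$. Since $D$ is the weight of a set of links, it takes fewer than $2^{N^2}$ values. Hence $2^{N^2}$ sweeps give $D\le7b$. ∎

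### F. Proof of Proposition 4

#### 1) Part one: upper bound

Räcke [23] computes in polynomial time, for any connected weighted graph, a distribution over trees with the following properties. The leaves are the agents. Every tree node is hosted by an agent, and each leaf by itself. Every tree edge $t$ is assigned a path $Q_t$ between the hosts of its ends. If $\omega_t$ is the weight of the links whose endpoints are separated by deleting $t$, then every link $e$ satisfies

$$
\mathbb E\sum_{t:\,e\in Q_t}\omega_t\le O(\log N)\,w_e. \tag{15}
$$

Draw a tree with the seed. Along each tree edge, in each direction, send the list of the data of the leaves behind it. This list is formed by concatenating the other incoming lists, and a leaf sends its own data. Missing or malformed entries are replaced by defaults. The record of a tree node consists of all its incoming lists, together with its own data if it is a leaf. In particular, each regular leaf holds a record that is correct for it.

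If $Q_t$ lies in $\mathcal R$, the two ends of $t$ have equal records. Suppose that regular neighbors $i,j$ disagree. The tree path between them then maps to a walk that starts in $\mathcal R$ and leaves it. Hence some tree edge $t$ separates $i$ from $j$ and has an exposed link in $Q_t$. Therefore

$$
D\le\sum_{e\text{ exposed}}\ \sum_{t:\,e\in Q_t}\omega_t,
$$

and (15) gives the claim.

#### 2) Part two: lower bound

We use the following result of [24]. Under the Unique Games Conjecture, for every $\varepsilon>0$ there is a modulus $n$ for which this problem is NP-hard. Given equations $a_v-a_u=\kappa_e\pmod n$ with weights $w_e$ summing to $1$, distinguish whether some assignment violates weight at most $\varepsilon$, or every assignment satisfies weight at most $\varepsilon$.

Suppose that a protocol with constant $C$ exists, and take $\varepsilon\le1/(16C+12)$. Set aside the equations with $u=v$, whose truth does not depend on the assignment. Create an agent for each variable and each remaining equation. Join each equation $e$ to its two variables by links of weight $w_e$.

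We simulate the protocol on a covering graph, as in [11]. Variable $v$ has copies $(v,a)$ for $a\in\mathbb Z_n$, and the private input of $(v,a)$ is $a$. Equation $e$ has copies $(e,a)$ with a fixed input, joined to $(u,a)$ and $(v,a+\kappa_e)$. Each copy runs the program of its original agent with the same seed. The simulation takes polynomial time.

Call $(e,a)$ *broken* if $(u,a)$ and $(v,a+\kappa_e)$ return different records. Let $\delta_e$ be the fraction of broken copies of $e$.

Suppose that $a^*$ violates weight at most $\varepsilon$. For each $s\in\mathbb Z_n$, consider the copies $(v,a_v^*+s)$ and the copies $(e,a_u^*+s)$ of the satisfied equations. They behave exactly like the regular agents in an execution where the violated equations misbehave by simulating the covering graph. That execution has $b\le2\varepsilon$. Averaging its guarantee over $s$, and adding the violated equations, gives

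$$
\mathbb E\sum_ew_e\delta_e\le(2C+1)\varepsilon.
$$

Every variable copy occurs in one of these executions, so its record is correct for it. The $n$ copies of a variable therefore return $n$ distinct records.

Order all returned records uniformly at random. Assign to each variable the index of its copy whose record comes first. For an equation $e$, the copies of its two variables hold at most $(1+\delta_e)n$ distinct records. Of these, $(1-\delta_e)n$ come from unbroken copies of $e$. If one of the latter comes first, $e$ is satisfied. Thus $e$ is violated with probability at most $2\delta_e$.

Including the equations set aside, the expected violated weight is at most $(4C+3)\varepsilon\le1/4$. With probability at least $1/2$, the assignment violates weight at most $1/2$. This can be checked, and it is impossible in the other case of the decision problem. Hence $\mathrm{NP}=\mathrm{RP}$, a contradiction. ∎

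## References

[1] L. Ballotta, G. Como, J. S. Shamma, and L. Schenato, "Can competition outperform collaboration? The role of misbehaving agents," *IEEE Trans. Autom. Control*; arXiv:2207.01346.

[2] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *J. Math. Sociol.*, 1990.

[3] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, 2013.

[4] S. Sundaram and B. Gharesifard, "Distributed optimization under adversarial nodes," *IEEE Trans. Autom. Control*, 2019.

[5] L. Su and N. H. Vaidya, "Byzantine-resilient multiagent optimization," *IEEE Trans. Autom. Control*, 2021.

[6] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "Unified breakdown analysis for Byzantine robust gossip," arXiv:2410.10418.

[7] W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, "Robust consensus in distributed networks using total variation," arXiv:1309.7264.

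[8] J. Peng, W. Li, and Q. Ling, "Byzantine-robust decentralized stochastic optimization over static and time-varying networks," *Signal Process.*, 2021.

[9] M. Pease, R. Shostak, and L. Lamport, "Reaching agreement in the presence of faults," *J. ACM*, 1980.

[10] D. Dolev, "The Byzantine generals strike again," *J. Algorithms*, 1982.

[11] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distrib. Comput.*, 1986.

[12] C. Dwork, D. Peleg, N. Pippenger, and E. Upfal, "Fault tolerance in networks of bounded degree," *SIAM J. Comput.*, 1988.

[13] E. Upfal, "Tolerating a linear number of faults in networks of bounded degree," *Inf. Comput.*, 1994.

[14] M. Bafna and D. Minzer, "Constant degree networks for almost-everywhere reliable transmission," arXiv:2501.00337.

[15] J. Augustine, F. Dufoulon, and G. Pandurangan, "Fully-distributed Byzantine agreement in sparse networks," arXiv:2410.20865.

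[16] P. Christiano, "Provably manipulation-resistant reputation systems," arXiv:1411.1127.

[17] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *Proc. ICML*, 2003.

[18] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[19] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *J. ACM*, 2002.

[20] R. Moulton and Y. Jiang, "Maximally consistent sampling and the Jaccard index of probability distributions," arXiv:1809.04052.

[21] D. Angluin, M. J. Fischer, and H. Jiang, "Stabilizing consensus in mobile networks," *Proc. DCOSS*, 2006.

[22] T. Saranurak and D. Wang, "Expander decomposition and pruning: Faster, stronger, and simpler," *Proc. SODA*, 2019.

[23] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," *Proc. STOC*, 2008.

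[24] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?" *SIAM J. Comput.*, 2007.
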